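# The Price of Balance: A Negentropy Law for Stopped Gaussian Samplers on Product Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Korolev et al. (2026) learn when to stop a Markov chain by balancing it against a backward process. Their theory allows any backward kernel, while their algorithm uses Gaussian kernels in both directions. We determine the cost of this restriction for regular product targets in high dimension $d$. Let $\mathcal J$ be the KL divergence from the target to its moment-matched Gaussian. Suppose that the forward covariance is bounded below and that the initial law has small overlap with the target. For every $\varepsilon>0$, an ELBO gap below a dimension-free threshold then forces a mean trajectory length of at least $\exp(\mathcal J-\varepsilon d)$. This holds for arbitrary state-dependent means, covariances and classifiers. If the target variances exceed the noise floor, a rejection-type sampler started from the moment-matched Gaussian attains the exponent. On certain products of Gaussian mixtures, an unrestricted backward kernel gives zero gap with mean length at most two.

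## 1 Introduction

We study samplers for a distribution known up to normalization,
$$
\pi(x)=r(x)/Z,\qquad x\in\mathbb R^d. \tag{1}
$$
A Markov chain can approximate $\pi$ if it runs long enough. An amortized sampler tries to shorten the run by spending computation on training. Korolev et al. (2026) combine the two ideas in a non-acyclic GFlowNet, where a classifier decides at each state whether to stop. Training brings the law of the stopped trajectory close to that of a backward process started from $\pi$, and a penalty favors short trajectories.

For a fixed, uniformly ergodic forward kernel, they characterize the shortest exactly balanced sampler. Its backward kernel comes from Bayes' rule and is generally not Gaussian. Their trained models use Gaussian kernels in both directions, with learned means and learned, clipped variances. We ask how short a nearly balanced sampler of this kind can be when network capacity and optimization are unlimited.

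The answer is governed by the *negentropy* $\mathcal J(\pi)=\mathrm{KL}(\pi\|\Gamma)$, where $\Gamma$ is the Gaussian with the mean and covariance of $\pi$. For product targets satisfying Assumption 3.1, we prove the following.

1. **A lower bound.** Suppose that the forward kernel has a noise floor and the initial law has small overlap with $\pi$. In large dimension, a sufficiently small constant ELBO gap requires mean length $\exp(\mathcal J(\pi)-\varepsilon d)$ (Theorem 3.3).
2. **A matching construction.** Suppose that the target variances exceed the noise floor. An Ornstein–Uhlenbeck chain started from $\Gamma$ can be stopped with any fixed positive gap at mean length $\exp(\mathcal J(\pi)+O(\sqrt d))$ (Theorem 3.4). As the gap tends to zero, learning the kernels therefore cannot improve the exponent.
3. **A separation.** For certain products of Gaussian mixtures, lifting the restriction on the backward kernel alone reduces the mean length from exponential to at most two (Proposition 4.1).

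## 2 Background

### 2.1 Stopped samplers

A sampler consists of an initial density $p_0$, transition densities $q_F,q_B$ on $\mathbb R^d$, and classifiers $d_F,d_B:\mathbb R^d\to[0,1]$. A trajectory $\tau=(s_1,\dots,s_k)$ has length $n_\tau=k$. Its forward and backward densities are
$$
\begin{aligned}
P_F(\tau)&=p_0(s_1)\,d_F(s_k)\prod_{t<k}(1-d_F(s_t))\,q_F(s_{t+1}\mid s_t),\\
P_B(\tau)&=\pi(s_k)\,d_B(s_1)\prod_{t<k}(1-d_B(s_{t+1}))\,q_B(s_t\mid s_{t+1}).
\end{aligned}\tag{2}
$$
We always require the mean length $n=\mathbb E_{P_F}[n_\tau]$ to be finite.

**ELBO gap.** We measure the failure of trajectory balance by
$$
\Delta=\mathrm{KL}(P_F\|P_B)=\log Z-\mathrm{ELBO}.
$$
This is the population version of the ELBO reported by Korolev et al. (2026). The on-policy trajectory balance loss with the true normalizing constant is $\mathbb E_{P_F}\log^2(P_F/P_B)$, which is at least $\Delta^2$.

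### 2.2 Flows

Let $v$ be the density of the expected occupation measure under $P_F$. Define the outflow, inflow and output density by
$$
g=(1-d_F)v,\qquad h(y)=\int g(x)q_F(y\mid x)\,dx,\qquad p_T=d_Fv.
$$
Then $v=p_0+h=p_T+g$ and $\int h=n-1$. The true backward kernel is
$$
q^*(x\mid y)=g(x)q_F(y\mid x)/h(y).
$$
The chain rule for relative entropy gives the following bound.

**Proposition 2.1.** *Every sampler satisfies*
$$
\Delta\ \ge\ \mathrm{KL}(p_T\|\pi)+\int h(y)\,\mathrm{KL}\big(q^*(\cdot\mid y)\,\|\,q_B(\cdot\mid y)\big)\,dy .
$$

See Appendix B.1 for the proof.

### 2.3 Related work on stopping rules and Gaussian conditionals

Stopping a given chain at a prescribed law is a classical problem (Baxter and Chacon, 1976; Lovász and Winkler, 1998). In that setting no backward kernel has to be represented. For non-acyclic GFlowNets, Brunswic et al. (2024) observed that adding a circulation can lower ratio losses, and our construction uses this effect. Brunswic (2026) proves universality results when one kernel is frozen and mixes well while the other is unrestricted.

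Joint laws with exactly Gaussian conditionals form a finite-dimensional family (Bhattacharyya, 1943; Arnold and Strauss, 1991). The closest use of this rigidity is by Shekhovtsov et al. (2022). They characterize exponential-family autoencoders with a tight ELBO, and prove stability on finite spaces with conditional probabilities bounded below. Dai and Wipf (2019) show that Gaussian autoencoders escape the restriction as their noise vanishes. These results concern a single encoder–decoder pair and give no bound on the length of a stopped chain.

For a *given* proposal, $\exp(\mathrm{KL})$ is the familiar cost of importance sampling (Chatterjee and Diaconis, 2018). Our task is to show that arbitrary nonlinear dynamics incur the cost of a Gaussian proposal.

## 3 Mean length of Gaussian samplers

### 3.1 Lower bound

**Assumption 3.1.** The target is $\pi=\pi_1\otimes\dots\otimes\pi_d$, with factors in a fixed finite set $\mathcal P$ of densities on $\mathbb R$. Each $p\in\mathcal P$ is positive and continuous, has $\int p\log^2p<\infty$, and satisfies a Poincaré inequality $\mathrm{Var}_p(\psi)\le C_p\int\psi'^2p$.

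Write $H$ for differential entropy and $\Gamma=\bigotimes_i\Gamma_i$ for the moment-matched Gaussian. Then
$$
\mathcal J(\pi)=\sum_{i=1}^d\big(H(\Gamma_i)-H(\pi_i)\big).
$$
This is of order $d$ whenever a positive fraction of the factors are non-Gaussian.

**Definition 3.2.** A *Gaussian sampler with noise floor* $\sigma>0$ has kernels
$$
q_F(\cdot\mid x)=\mathcal N(m_F(x),\Sigma_F(x)),\qquad q_B(\cdot\mid y)=\mathcal N(m_B(y),\Sigma_B(y)),
$$
where $\Sigma_F\succeq\sigma^2I$ and $\Sigma_B\succ0$. The means, covariances and classifiers are otherwise arbitrary measurable functions.

The single-level models of Korolev et al. (2026) with step size $\gamma$ belong to this class with $\sigma^2=2\gamma e^{-4}$, whether or not the Langevin kernel is corrected.

**Theorem 3.3.** *Under Assumption 3.1, for every $\varepsilon>0$ there are $\delta>0$ and $d_0$, depending only on $(\mathcal P,\sigma,\varepsilon)$, with the following property. If $d\ge d_0$ and a Gaussian sampler with noise floor $\sigma$ satisfies*
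$$
\int\min(p_0,\pi)\le\delta\qquad\text{and}\qquad\Delta\le\delta,
$$
*then*
$$
\log n\ \ge\ \mathcal J(\pi)-\varepsilon d .
$$

Appendix A explains the mechanism, and Appendices B.2–B.3 give the proof. Some condition on $p_0$ is needed, because a sampler started from $\pi$ can stop at once. Corollary 3.6 covers the usual initializations.

### 3.2 Connection with rejection sampling

Suppose that $\pi_i$ has mean $m_i$ and variance $\varsigma_i^2\ge\sigma^2$. Use the following kernel in both directions:
$$
y_i=m_i+\alpha_i(x_i-m_i)+\sigma\xi_i,\qquad \alpha_i=\sqrt{1-\sigma^2/\varsigma_i^2},\qquad \xi\sim\mathcal N(0,I). \tag{3}
$$
It is reversible for $\Gamma$ and never evaluates the score of the target. We stop with odds proportional to a truncated version of $\pi/\Gamma$.

**Theorem 3.4.** *Under Assumption 3.1, suppose that every density in $\mathcal P$ has variance at least $\sigma^2$. Let $p_0=\Gamma$ and let both kernels be (3). For every $\delta\in(0,1)$ there are classifiers such that*
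$$
\Delta\le\delta,\qquad \log n\le\mathcal J(\pi)+C\sqrt{d/\delta},
$$
*where $C$ depends only on $(\mathcal P,\sigma)$.*

**Corollary 3.5 (Negentropy law).** *Let $p\in\mathcal P$ be non-Gaussian with variance at least $\sigma^2$. Take $\pi=p^{\otimes d}$ and $p_0=\Gamma$. Let $n^*(d,\delta)$ be the infimum of $n$ over Gaussian samplers with noise floor $\sigma$ and $\Delta\le\delta$. Then*
$$
\lim_{\delta\downarrow0}\liminf_{d\to\infty}\frac{\log n^*(d,\delta)}d
=\lim_{\delta\downarrow0}\limsup_{d\to\infty}\frac{\log n^*(d,\delta)}d=\mathcal J(p).
$$

The proofs are in Appendices B.4 and B.5.

### 3.3 Multilevel generalization

The last stage of the multilevel scheme of Korolev et al. (2026) is a single-level problem with target $\pi$ and a tempered initial density. The lower bound applies to that problem.

**Corollary 3.6.** *Fix $\sigma_0>0$ and $\beta\in[0,1)$, and let $p_0\propto\mathcal N(0,\sigma_0^2I)^{1-\beta}\pi^\beta$. Then Theorem 3.3 holds without the overlap hypothesis, with $d_0$ also depending on $(\sigma_0,\beta)$.*

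The case $\beta=0$ is the standard Gaussian initialization. The case $\beta>0$ shows that a fixed annealing schedule does not avoid the bound when its last stage is nearly balanced. The proof is in Appendix B.5.

## 4 Examples

**Gaussian mixtures.** For $a>0$, let
$$
p=\tfrac12\mathcal N(-a,\sigma^2)+\tfrac12\mathcal N(a,\sigma^2).
$$
Its potential is a bounded perturbation of a convex function, so it satisfies a Poincaré inequality, and Assumption 3.1 holds. Its negentropy is positive and at least $\frac12\log(1+a^2/\sigma^2)-\log2$. By Corollary 3.5, nearly balanced Gaussian samplers are exponentially long on $p^{\otimes d}$. The backward kernel accounts for this entire cost.

**Proposition 4.1.** *For this $p$, take $\pi=p^{\otimes d}$ and $p_0=\Gamma$. There is a sampler with a Gaussian forward kernel of covariance $\sigma^2I$ and a non-Gaussian backward kernel such that $\Delta=0$ and $n\le2$.*

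The construction is in Appendix B.6. Its forward process is an exact sampler. In large dimension, however, no Gaussian backward process can give it a gap below the threshold of Theorem 3.3.

**ManyWell.** This benchmark is a product of $d/2$ Gaussian factors and $d/2$ double-well factors. It satisfies Assumption 3.1 for the same reason, and $\mathcal J(\pi)$ is a positive multiple of $d$. The implementation of Korolev et al. (2026) enforces $d_F\ge10^{-5}$, so $n\le10^5$. At fixed step size and initial variance, Corollary 3.6 therefore bounds its single-level ELBO gap away from zero for all large $d$, uniformly over the networks.

## 5 Conclusion

On regular product targets, nearly balanced Gaussian samplers with a noise floor pay the negentropy of the target in the exponent of their mean length. Under the conditions of Corollary 3.5, a rejection-type construction shows that this exponent is exact. Larger networks cannot lower it, while a richer backward family can remove it on some targets.

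The constants $\delta$ and $d_0$ come from compactness, so we make no numerical claim about experiments at a particular dimension. The result concerns mean length and small ELBO gaps, and it does not rule out short samplers with accurate output. Explicit constants and the trade-off at larger gaps are left open.

## References

- Arnold, B. C. and Strauss, D. J. (1991). Bivariate distributions with conditionals in prescribed exponential families. *JRSS B* 53.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Baxter, J. R. and Chacon, R. V. (1976). Stopping times for recurrent Markov processes. *Illinois J. Math.* 20.
- Bhattacharyya, A. (1943). On some sets of sufficient conditions leading to the normal bivariate distribution. *Sankhyā* 6.
- Brunswic, L. (2026). Universality and convergence of generative flows. arXiv:2610.05490.
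- Brunswic, L., Li, Y., Xu, Y., Feng, Y., Jui, S. and Ma, L. (2024). A theory of non-acyclic generative flow networks. *AAAI*.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Dai, B. and Wipf, D. (2019). Diagnosing and enhancing VAE models. *ICLR*.
- Hamilton, R. S. (1993). A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* 1.
- Korolev, K., Morozov, N., Pavlenko, S., Whitammer, E. S. and Samsonov, S. (2026). Stop the sampler! Classifier-based adaptive stopping for sampling kernels. arXiv:2606.16073.
- Lovász, L. and Winkler, P. (1998). Reversal of Markov chains and the forget time. *Combin. Probab. Comput.* 7.
- Sevastyanov, B. A. (1961). A class of limit distributions for quadratic forms of normal stochastic variables. *Theory Probab. Appl.* 6.
- Shekhovtsov, A., Schlesinger, D. and Flach, B. (2022). VAE approximation error: ELBO and exponential families. *ICLR*.

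## A Interpretation of Theorem 3.3

The inflow $h$ must supply the output, so $h\gtrsim\pi$ on most of the target's mass. Where the true backward kernel is nearly Gaussian, $\log h$ is nearly quadratic along coordinate lines.

Now deform each factor of $\pi$ towards a Gaussian, keeping its first two moments fixed. Such a deformation does not change the mean of a quadratic. The mean of $\log h$ therefore hardly falls, while the entropy rises by almost $\mathcal J(\pi)$. Their sum is a lower bound on $\log\int h$.

The difficulty is that the deformed laws soon become nearly singular to $\pi$. The argument continues because Proposition 2.1 weights errors by the *unnormalized* flow. The entropy already gained makes $h$ much larger than the deformed density, which forces near-Gaussianity at the next stage. This is why $\delta$ can be independent of $d$.

## B Proofs of results in the main text

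We use three standard facts (Bakry et al., 2014, Chapter 4):

- A Poincaré inequality implies that all moments are finite.
- Multiplying a density by a function with values in $[c,C]$ increases its Poincaré constant by a factor of at most $C/c$.
- A product measure satisfies a Poincaré inequality with the largest constant of its factors.

### B.1 Proof of Proposition 2.1

If $g=0$ almost everywhere, the second term is absent and the claim is data processing. Otherwise put $d^*=p_0/v$. On the states that are visited,
$$
(1-d^*(y))\,q^*(x\mid y)=\frac{v(x)}{v(y)}(1-d_F(x))\,q_F(y\mid x).
$$
Telescoping gives
$$
P_F(\tau)=p_T(s_k)\,d^*(s_1)\prod_{t<k}(1-d^*(s_{t+1}))\,q^*(s_t\mid s_{t+1}).
$$
Under $P_F$, the reversed trajectory is thus a killed Markov chain with initial density $p_T$ and occupation density $v$. The chain rule yields
$$
\Delta=\mathrm{KL}(p_T\|\pi)+\int v\,\Big[\mathrm{KL}\big(\mathrm{Ber}(d^*)\|\mathrm{Ber}(d_B)\big)+(1-d^*)\,\mathrm{KL}(q^*\|q_B)\Big].
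$$
Drop the Bernoulli term and use $v(1-d^*)=h$. ∎

### B.2 Rigidity along a line

The first lemma belongs to the classical theory of limits of Gaussian quadratic forms (Sevastyanov, 1961). We include a proof.

**Lemma B.1.** *Let $W_k$ be polynomials of degree at most two in Gaussian vectors of arbitrary finite dimensions. Suppose that $W_k\to W$ in law and $\mathbb Ee^{tW}<\infty$ for all $t\in\mathbb R$. Then $W$ is Gaussian, possibly constant.*

*Proof.* By diagonalization,
$$
W_k=a_k+\sum_j\big(b_{kj}Z_j+l_{kj}(Z_j^2-1)\big),
$$
where the $Z_j$ are independent standard normals and $|l_{k1}|=\max_j|l_{kj}|$. We have
$$
|\mathbb Ee^{isW_k}|=\prod_j(1+4s^2l_{kj}^2)^{-1/4}\exp\Big(-\frac{s^2b_{kj}^2}{2(1+4s^2l_{kj}^2)}\Big).
$$
For a small fixed $s\ne0$, this has a positive limit. Hence $\sum_jl_{kj}^2$ is bounded, and then so is $\sum_jb_{kj}^2$. The variances are therefore bounded, and tightness bounds $a_k$. Pass to a subsequence along which $a_k$, $\mathrm{Var}\,W_k$, $b_{k1}$, $l_{k1}$ and the law of the sum over $j\ge2$ all converge.

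If $l_{k1}\to l\ne0$, then $W$ has the law of $bZ+lZ^2+W'$ with $W'$ independent of $Z$. This gives $\mathbb Ee^{W/l}=\infty$, a contradiction. Thus $l_{k1}\to0$, and for each fixed $s$,
$$
\log\mathbb Ee^{isW_k}=isa_k-\tfrac12s^2\,\mathrm{Var}\,W_k+O(|l_{k1}|).
$$
The limit is Gaussian. ∎

We call the following data a *line*. Let $j\ge0$, $b$ and $c$ be measurable functions on some $\mathbb R^m$, with $0\le c\le\sigma^{-2}$, such that
$$
e^{\phi(t)}=\int j(x)\,e^{b(x)t-c(x)t^2/2}\,dx\in(0,\infty)\qquad\text{for all }t\in\mathbb R.
$$
Let $\mu_t$ be the probability density proportional to the integrand. Let $(G_t)$ be any measurable family of nondegenerate Gaussian densities on $\mathbb R^m$.

**Lemma B.2.** *Fix $p\in\mathcal P$ and a bounded, compactly supported density $\bar p$ with the same mean and variance. For every $\eta>0$ there is $K=K(p,\bar p,\sigma,\eta)$ such that every line with $\phi\in L^1(p)$ satisfies*
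$$
\int\phi\,(\bar p-p)\ \ge\ -\eta(1+I)-KE,
$$
*where $I=\int\phi'^2p$ and $E=\int\mathrm{TV}(\mu_t,G_t)^2p(t)\,dt$. In particular, $K$ does not depend on $m$.*

*Proof.* The function $\phi(t)+t^2/(2\sigma^2)$ is convex, since it is the logarithm of an integral of log-convex functions. For independent $S\sim p$ and $T\sim\bar p$, this gives
$$
\phi(T)-\phi(S)\ \ge\ \phi'(S)(T-S)-\frac{(T-S)^2}{2\sigma^2}. \tag{4}
$$
By Cauchy–Schwarz, $\int\phi(\bar p-p)\ge-C_0(1+\sqrt I)$ with $C_0=C_0(p,\bar p,\sigma)$. This proves the lemma when $I$ exceeds a sufficiently large $I_0$.

It remains to find $E_0>0$ such that $I\le I_0$ and $E\le E_0$ imply $\int\phi(\bar p-p)\ge-\eta$. We can then take $K=C_0(1+\sqrt{I_0})/E_0$. Suppose instead that there are lines with
$$
I_k\le I_0,\qquad E_k\to0,\qquad \int\phi_k(\bar p-p)<-\eta.
$$

**Compactness.** Rescale $j_k$ so that $\phi_k(0)=0$. Since $p$ is bounded below on compact sets, the bound on $I_k$ makes $(\phi_k)$ locally equicontinuous. Along a subsequence, $\phi_k\to\phi_\infty$ locally uniformly and $\mathrm{TV}(\mu_{k,t},G_{k,t})\to0$ for almost every $t$. Fix three distinct such points $t_0,t_1,t_2$.

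Let $X_k\sim\mu_{k,t_0}$, and put $C_k=c_k(X_k)$ and $B_k=b_k(X_k)-t_0C_k$. For every $u\in\mathbb R$,
$$
\log\frac{\mu_{k,t_0+u}}{\mu_{k,t_0}}(X_k)=uB_k-\frac{u^2}2C_k-\phi_k(t_0+u)+\phi_k(t_0). \tag{5}
$$
The exponential of (5) has mean one, so $\sup_k\mathbb Ee^{uB_k}<\infty$ for every $u$. Along a further subsequence, $(B_k,C_k)$ converges in law to a pair $(B_\infty,C_\infty)$. All exponential moments of $B_\infty$ are finite, and $C_\infty$ is bounded. Uniform integrability gives
$$
e^{\phi_\infty(t_0+u)-\phi_\infty(t_0)}=\mathbb E\,e^{uB_\infty-u^2C_\infty/2}. \tag{6}
$$

**The limit is quadratic.** For $i=1,2$, let $L_{ki}$ denote (5) at $u_i=t_i-t_0$. These variables are tight. For any measurable set $A$ and any $M$,
$$
\mu_{k,t_0}(A)\le e^M\mu_{k,t_i}(A)+\mathbb P(L_{ki}<-M).
$$
Hence sets whose $\mu_{k,t_i}$-probability tends to zero also have $\mu_{k,t_0}$-probability tending to zero.

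For $i=0,1,2$, convergence in total variation implies $G_{k,t_i}/\mu_{k,t_i}\to1$ in $\mu_{k,t_i}$-probability, and therefore in $\mu_{k,t_0}$-probability. Consequently
$$
L_{ki}-\log\frac{G_{k,t_i}}{G_{k,t_0}}(X_k)\longrightarrow0\quad\text{in probability},\qquad i=1,2.
$$
A Gaussian log-density ratio is a polynomial of degree at most two. The matrix with rows $(u_i,-u_i^2/2)$ is invertible. Solving (5) shows that $B_k$ and $C_k$ each differ from such a polynomial in $X_k$ by a term tending to zero in probability.

The law of $X_k$ is within $o(1)$ of $G_{k,t_0}$ in total variation. Lemma B.1 therefore applies, and each of $B_\infty$ and $C_\infty$ is Gaussian. Being bounded, $C_\infty$ is constant. By (6), $\phi_\infty$ is a polynomial of degree at most two.

**Contradiction.** The right side of (4) for $\phi_k$ is uniformly integrable, because $\phi_k'(S)$ is bounded in $L^2$ and $T-S$ is a fixed element of $L^2$. Fatou's lemma gives
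$$
\liminf_k\int\phi_k(\bar p-p)\ \ge\ \int\phi_\infty(\bar p-p)=0,
$$
where the equality uses the matching moments. This contradicts the choice of the lines. ∎

### B.3 Proof of Theorem 3.3

Suppose that $\log n<\mathcal J-\varepsilon d$, where $\mathcal J=\mathcal J(\pi)$. Then $\mathcal J>\varepsilon d$ and $\log n\le Cd$. Throughout, constants $C,C_1$ depend only on $(\mathcal P,\sigma,\varepsilon)$. We assume $\delta\le1/256$ and fix its value in Step 5.

**Step 1: consequences of a small gap.** Since $h\ge(p_T-p_0)_+$,
$$
(\pi-h)_+\le\min(\pi,p_0)+(\pi-p_T)_+.
$$
Proposition 2.1 and Pinsker's inequality give $\int(\pi-h)_+\le2\sqrt\delta$. In particular $g\neq0$, so $h$ is positive everywhere. Put
$$
D(y)=\mathrm{TV}\big(q^*(\cdot\mid y),q_B(\cdot\mid y)\big)^2\in[0,1].
$$
Applying Pinsker's inequality to the other term of Proposition 2.1, we obtain
$$
\pi(h<\pi/2)\le4\sqrt\delta\le\tfrac14,\qquad \int hD\le\delta,\qquad \int\pi D\le6\sqrt\delta. \tag{7}
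$$
The third bound follows from the first two.

**Step 2: a gradient bound.** This step is a version of Hamilton's (1993) estimate. Put
$$
\phi=\log h,\qquad \Phi=\log n-\tfrac d2\log(2\pi\sigma^2),\qquad
\mathcal E(x,y)=\tfrac12\big|\Sigma_F(x)^{-1/2}(y-m_F(x))\big|^2.
$$
The noise floor gives $q_Fe^{\mathcal E}\le(2\pi\sigma^2)^{-d/2}$, so $\mathbb E_{q^*(\cdot\mid y)}e^{\mathcal E}\le e^{\Phi-\phi(y)}$. It also bounds $\nabla_yq_F$ uniformly, which permits differentiation under the integral:
$$
\nabla\phi(y)=-\mathbb E_{q^*(\cdot\mid y)}\big[\Sigma_F^{-1}(y-m_F)\big].
$$
Two applications of Jensen's inequality yield
$$
|\nabla\phi|^2\le2\sigma^{-2}\,\mathbb E_{q^*}\mathcal E\le2\sigma^{-2}(\Phi-\phi).
$$
Thus $\sqrt{\Phi-\phi}$ is $(\sqrt2\sigma)^{-1}$-Lipschitz.

By (7) and Markov's inequality, some $y_0$ satisfies $h(y_0)\ge\pi(y_0)/2$ and $|y_0|^2+|\log\pi(y_0)|\le Cd$. Hence $-Cd\le\phi(y_0)\le\Phi\le Cd$, and for all $y$,
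$$
|\phi(y)|+|\nabla\phi(y)|^2\le C(d+|y|^2). \tag{8}
$$

**Step 3: a deformation that preserves two moments.** For each $p\in\mathcal P$, choose a bounded, compactly supported density $\bar p$ with the same mean and variance and with
$$
H(\bar p)\ge H(p)+\mathcal J(p)-\varepsilon/4.
$$
To obtain it, truncate the moment-matched Gaussian symmetrically, far from its mean, and dilate to restore the variance.

Fix $\bar\lambda\in(0,1)$ with $(1-\bar\lambda)\max_{p\in\mathcal P}\mathcal J(p)\le\varepsilon/4$. For $0\le\lambda\le\bar\lambda$, define
$$
\nu_\lambda=\bigotimes_i\big((1-\lambda)\pi_i+\lambda\bar\pi_i\big),\qquad
U_\lambda=\log\frac h{\nu_\lambda},\qquad
u(\lambda)=\mathbb E_{\nu_\lambda}U_\lambda,\qquad
\bar D(\lambda)=\mathbb E_{\nu_\lambda}D.
$$
Jensen's inequality gives $u(\lambda)\le\log\int h\le\log n$.

The ratio of each factor of $\nu_\lambda$ to $\pi_i$ lies in $[1-\bar\lambda,C]$. Hence $\nu_\lambda$ has Poincaré constant at most $C$, and independence gives $\mathrm{Var}_{\nu_\lambda}(\log\nu_\lambda)\le Cd$. Together with (8), this yields
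$$
\mathbb E_{\nu_\lambda}|\nabla\phi|^2\le Cd,\qquad \mathrm{Var}_{\nu_\lambda}(U_\lambda)\le Cd. \tag{9}
$$
By (7), $U_0\ge-\log2$ with $\pi$-probability at least $3/4$. Chebyshev's inequality then gives $u(0)\ge-C_1\sqrt d$.

**Step 4: growth while $\bar D$ is small.** By (8), $\mathbb E_{\nu_\lambda}\phi$ is a polynomial in $\lambda$. Its derivative is
$$
\frac{d}{d\lambda}\mathbb E_{\nu_\lambda}\phi=\sum_i\mathbb E_{y_{-i}\sim\nu_{\lambda,-i}}\int\phi(y)\,(\bar\pi_i-\pi_i)(y_i)\,dy_i .
$$
For fixed $y_{-i}$, the function $y_i\mapsto\phi(y)$ comes from a line. Here $c(x)=(\Sigma_F(x)^{-1})_{ii}$, the densities $\mu_t$ are $q^*(\cdot\mid y)$, and the Gaussians $G_t$ are $q_B(\cdot\mid y)$.

Apply Lemma B.2, taking the largest $K$ over $\mathcal P$. Since $\nu_{\lambda,-i}\otimes\pi_i\le\nu_\lambda/(1-\bar\lambda)$, we get
$$
\frac{d}{d\lambda}\mathbb E_{\nu_\lambda}\phi\ \ge\ -\eta d-\frac{\eta\,\mathbb E_{\nu_\lambda}|\nabla\phi|^2+Kd\,\bar D(\lambda)}{1-\bar\lambda}.
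$$
By (9), we can choose $\eta$ and then $\theta>0$, both independent of $d$, so that the right side is at least $-\varepsilon d/4$ whenever $\bar D(\lambda)\le\theta$.

Concavity of entropy in each factor gives $H(\nu_\lambda)\ge H(\pi)+\lambda(\mathcal J-\varepsilon d/4)$. Since $u(\lambda)=\mathbb E_{\nu_\lambda}\phi+H(\nu_\lambda)$, we conclude that
$$
\bar D\le\theta\text{ on }[0,\lambda]\quad\Longrightarrow\quad u(\lambda)\ge\lambda(\mathcal J-\varepsilon d/2)-C_1\sqrt d. \tag{10}
$$

**Step 5: $\bar D$ stays small.** We use two bounds. First,
$$
\int\nu_\lambda^2/\pi=\prod_i\big(1+\lambda^2\chi^2(\bar\pi_i\|\pi_i)\big)\le e^{C\lambda^2d}.
$$
Cauchy–Schwarz, $D^2\le D$ and (7) therefore give
$$
\bar D(\lambda)^2\le6\sqrt\delta\,e^{C\lambda^2d}. \tag{11}
$$
Second, $\nu_\lambda\le h$ on the set $\{U_\lambda\ge0\}$. If $u(\lambda)>0$, then (7) and (9) give
$$
\bar D(\lambda)\le\nu_\lambda(U_\lambda<0)+\int hD\le\frac{Cd}{u(\lambda)^2}+\delta. \tag{12}
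$$
Choose $R>2C_1/\varepsilon$ so large that the first term on the right of (12) is at most $\theta/4$ whenever $u(\lambda)\ge(R\varepsilon/2-C_1)\sqrt d$. Then choose $\delta\le\theta/4$ so small that (11) gives $\bar D(\lambda)\le\theta/2$ for $\lambda\le R/\sqrt d$. Neither choice depends on $d$.

Now suppose that $\lambda>R/\sqrt d$ and $\bar D\le\theta$ on $[0,\lambda]$. Since $\mathcal J>\varepsilon d$, (10) gives $u(\lambda)\ge(R\varepsilon/2-C_1)\sqrt d$. Then (12) gives $\bar D(\lambda)\le\theta/2$. The function $\bar D$ is a polynomial, hence continuous, so it never reaches $\theta$ on $[0,\bar\lambda]$.

We may therefore apply (10) at $\bar\lambda$:
$$
\log n\ge u(\bar\lambda)\ge\mathcal J-\tfrac34\varepsilon d-C_1\sqrt d.
$$
For $d\ge d_0:=(4C_1/\varepsilon)^2$, this contradicts the initial supposition. ∎

### B.4 Proof of Theorem 3.4

Let $Q$ be the Markov operator of (3), and let $\alpha=\max_i\alpha_i$. The number $1-\alpha$ is bounded below in terms of $(\mathcal P,\sigma)$. The operator $Q$ is self-adjoint on $L^2(\Gamma)$, with Hermite eigenvalues $\prod_i\alpha_i^{k_i}$. Hence
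$$
\langle w,(I-Q)w\rangle\ge(1-\alpha)\,\mathrm{Var}_\Gamma(w). \tag{13}
$$

**Classifiers.** Under $\pi$, the variable $\log(\pi/\Gamma)$ has mean $\mathcal J$ and variance at most $C_0d$. Set $t=2\sqrt{C_0d/\delta}$ and $A=\{\log(\pi/\Gamma)\le\mathcal J+t\}$. Chebyshev's inequality gives $\pi(A)\ge1-\delta/4$, so $-\log\pi(A)\le\delta/3$. Define
$$
N=\frac{3e^{\mathcal J+t}}{(1-\alpha)\,\delta\,\pi(A)},\qquad
\omega=\frac{\pi\mathbf 1_A}{N\,\pi(A)\,\Gamma},\qquad
d_F=\frac\omega{1+\omega},\qquad d_B=\frac1{N+1}.
$$
Then $\mathbb E_\Gamma\,\omega=1/N\le\delta/3$ and $\omega\le(1-\alpha)\delta/3$.

**Mean length.** Let $w_0=0$ and $w_k=(1+Qw_{k-1})/(1+\omega)$. By reversibility, $w_k\Gamma$ is the outflow accumulated over the first $k$ states. Each $w_k$ is bounded, and $w_k\uparrow g/\Gamma$.

Fix $k$ and write $w=w_k$ and $c=\mathbb E_\Gamma w$. Monotonicity gives $(1+\omega)w\le1+Qw$. Multiply by $w$, integrate and use (13) to obtain
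$$
\|\sqrt\omega\,w\|^2+(1-\alpha)\|w-c\|^2\le c,
$$
with norms in $L^2(\Gamma)$. The triangle and Cauchy–Schwarz inequalities now give
$$
\frac c{\sqrt N}=\|\sqrt\omega\,c\|\le\|\sqrt\omega\,w\|+\sqrt{(1-\alpha)\delta/3}\,\|w-c\|\le\sqrt{(1+\delta/3)\,c}.
$$
Letting $k\to\infty$ yields $n\le1+N(1+\delta/3)$. This implies the stated bound on $\log n$.

**Gap.** By reversibility, the Gaussian transition densities in (2) cancel. Thus, $P_F$-almost surely,
$$
\frac{P_F(\tau)}{P_B(\tau)}=\frac1{\pi(A)}\prod_{i=1}^{n_\tau}\frac{1+1/N}{1+\omega(s_i)}.
$$
Since $\log(1+\omega)\ge d_F$ and $\int vd_F=1$,
$$
\Delta\le-\log\pi(A)+\frac nN-1\le\frac\delta3+\frac1N+\frac\delta3\le\delta.\qquad∎
$$

### B.5 Proofs of Corollaries 3.5 and 3.6

The conclusion of Theorem 3.3 is trivial unless $\mathcal J(\pi)>\varepsilon d$. In that case at least $\varepsilon d/\max_{p\in\mathcal P}\mathcal J(p)$ factors of $\pi$ are non-Gaussian.

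In both corollaries, $p_0$ is a product whose $i$th factor can equal $\pi_i$ only when $\pi_i$ is Gaussian. Only finitely many pairs of factors occur, so
$$
\int\min(p_0,\pi)\le\prod_i\int\sqrt{p_{0,i}\,\pi_i}\le e^{-cd}
$$
for some $c>0$ independent of $d$. The overlap hypothesis therefore holds for large $d$. This proves Corollary 3.6 and the lower bound in Corollary 3.5. Theorem 3.4 with $\mathcal P=\{p\}$ gives the upper bound. ∎

### B.6 Proof of Proposition 4.1

Take $q_F(\cdot\mid x)=\mathcal N(a\,\mathrm{sign}(x),\sigma^2I)$, with the sign applied coordinatewise. Since $p_0$ is a centered product Gaussian, $\int p_0(x)q_F(y\mid x)\,dx=\pi(y)$. Set
$$
d_F=\frac\pi{p_0+\pi},\qquad d_B=\frac{p_0}{p_0+\pi},\qquad q_B(x\mid y)=\frac{p_0(x)\,q_F(y\mid x)}{\pi(y)}.
$$
The function $p_0+\pi$ solves the equation
$$
v(y)=p_0(y)+\int(1-d_F(x))\,v(x)\,q_F(y\mid x)\,dx.
$$
The occupation density is the smallest nonnegative solution, so $n\le\int(p_0+\pi)=2$. Substitution in (2) gives $P_F=P_B$, and hence $\Delta=0$. ∎
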